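# Privacy versus Sublinear Time without Secret Sharing: Nearly Tight Query Bounds for Gaussian Power Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocki, Fichtenberger, Grigorescu and Mukherjee constructed a problem of size $m$ that takes time $\tilde O(m^{2/3})$ without privacy and $\tilde\Theta(m)$ with differential privacy. Its rows are secret-shared for this purpose. We show that the same separation, up to polylogarithmic factors, occurs for a standard statistical task on raw data.

The $n$ rows are independent periodic stationary Gaussian signals of length $d$. The task is to estimate their power spectrum, whose values lie in $[1,\kappa]$ with $\kappa\ge2$, to a small constant log-spectral distance. Without privacy, $O(d)$ entries suffice. Let $\varepsilon$ be constant, and let $n$, $\kappa$ and $1/\delta$ be polynomially bounded in $d$. We prove that the optimal number of entries read is

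- $\tilde\Theta(\min\{\kappa d^{5/4},d^{3/2}\})$ under $(\varepsilon,\delta)$-privacy, for $\delta=o(1/n)$ and $n\ge\sqrt d\,\mathrm{polylog}\,d$;
- $\tilde\Theta(\min\{\kappa d^{3/2},d^{2}\})$ under pure privacy, for $n\ge d\,\mathrm{polylog}\,d$.

At the smallest such $n$, a private algorithm must read the whole database, up to polylogarithmic factors, once $\kappa\ge d^{1/4}$ in the first case and $\kappa\ge d^{1/2}$ in the second.

## 1 Introduction

An analyst of a large sensitive database would like to protect each individual and also to read as little as possible. Differential privacy (DP) [DMNS06] formalizes the first goal, and sublinear-time algorithms the second. Blocki, Fichtenberger, Grigorescu and Mukherjee [BFGM25] showed that a problem can admit each goal separately without admitting both. Their problem was designed to behave this way. In this paper we show that the conflict also arises for a problem that analysts already solve, on data in the form in which it is recorded.

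**The Known Separation.** In [BFGM25], a database has $n$ rows and $d$ columns, its size is $m=nd$, and an *attribute query* returns one entry. The task is to release one-way marginals when $n\approx\sqrt d$ and every row is stored as Shamir shares. A non-private algorithm decodes $O(\log d)$ rows, while a private one needs $\tilde\Omega(d^{3/2})$ queries. The encoding is essential. On unencoded rows, sampling coordinates gives a private algorithm with $\tilde O(d)$ queries [CSÖK23].

**Our Model.** We keep attribute queries and row-level privacy. Each row is now one individual's recording of a signal at $d$ times. The rows are drawn independently from a centered Gaussian with circulant covariance, that is, from a periodic stationary process. The eigenvalues of the covariance form the *power spectrum* $\lambda\in[1,\kappa]^d$, and we call $\kappa$ the *dynamic range*. The problem $\mathcal P_\kappa$ is to estimate $\ln\lambda$ with root-mean-square error $\alpha$ (Definition 2). Accuracy is required only for such Gaussian data, and privacy for all databases. The number of entries read is an established cost measure for stationary covariance estimation [ELMM20].

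**Earlier Lower Bounds Do Not Apply.** Sample complexity bounds only force a private algorithm to touch many rows. The argument of [BFGM25] goes further because a row with few revealed shares can be simulated without knowing its content. Gaussian rows allow no such simulation. Every entry carries some information about $\lambda$, and an algorithm can accumulate it over many rows. For small $\kappa$, doing so turns out to be the optimal private strategy.

**Our Contribution.** We determine the private query complexity of $\mathcal P_\kappa$ up to polylogarithmic factors.

**Theorem 1 (Main Theorem).** *There is an absolute constant $c>0$ with the following property. Fix $\alpha\in(0,10^{-3}]$, $\varepsilon>0$ and $C_0\ge2$. Let $d$ be sufficiently large, $2\le\kappa\le d^{C_0}$ and $n\le d^{C_0}$. Consider $\alpha$-accurate algorithms for $\mathcal P_\kappa$.*

1. *Without privacy, $O(d)$ queries and $O(d\log d)$ time suffice once $n$ exceeds a constant.*
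2. *If $n\ge\sqrt d\ln^{12}d$ and $d^{-C_0}\le\delta\le c/n$, the query complexity under $(\varepsilon,\delta)$-DP is $\tilde\Theta(\min\{\kappa d^{5/4},d^{3/2}\})$. The upper bound is attained in time $\tilde O(d^{3/2})$.*
3. *If $n\ge d\ln^5d$, the query complexity under $(\varepsilon,0)$-DP is $\tilde\Theta(\min\{\kappa d^{3/2},d^2\})$.*

*The lower bounds hold for adaptive, computationally unbounded algorithms. The upper bounds use non-adaptive queries.*

Taking the smallest permitted $n$ gives the following query complexities.

| Privacy | $\kappa$ | Non-private | Private |
|---|---|---|---|
| $(\varepsilon,n^{-2})$ | $2$ | $O(m^{2/3})$ | $\tilde\Theta(m^{5/6})$ |
| $(\varepsilon,n^{-2})$ | $d^{1/4}$ | $O(m^{2/3})$ | $\tilde\Theta(m)$ |
| $(\varepsilon,0)$ | $2$ | $O(m^{1/2})$ | $\tilde\Theta(m^{3/4})$ |
| $(\varepsilon,0)$ | $d^{1/2}$ | $O(m^{1/2})$ | $\tilde\Theta(m)$ |

The second line also holds for running time. It is the separation of [BFGM25], with more logarithmic factors and no encoding. The second and fourth lines have gaps of power $3/2$ and $2$. These are the largest possible gaps in running time for estimating a vector of polylogarithmic range to constant root-mean-square error from sufficiently many independent rows, if the private algorithm may lose a constant factor in error (see the final remark).

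Privacy has a polynomial cost even for a spectrum within a factor two of white noise. This yields a lower bound for the Toeplitz covariance problem of [ELMM20] (Corollary 5).

For small $\kappa$ our bounds match for queries but not for running time. In particular, the algorithm for Item 3 takes exponential time.

### 1.1 Technical Overview

**Loud frequencies mask quiet ones.** We place the unknown parameters on $\Theta(d)$ frequencies of power about $1$ and give all other frequencies power $\kappa$. An uncertainty principle lets us choose the frequencies so that every sparse linear combination of entries is dominated by the loud ones. If at most $s\le d/\mathrm{polylog}\,d$ entries of a row are read, each query then adds only $O(s/(\kappa^2d))$ to the trace of the Fisher information. This takes the place of secret sharing.

**Light and heavy rows.** Following [BFGM25], we classify rows by how often they are queried. A row is *heavy* if it receives more than $s$ queries and *light* otherwise. Light rows supply the necessary $\Omega(d)$ units of information only after $\kappa^2d^2/s$ queries. A private algorithm that relies on heavy rows needs about $\sqrt d$ of them, or $d$ under pure DP. Balancing the two costs gives our exponents.

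**The access pattern is not private.** Only the output is protected, so the algorithm may inspect many rows and make heavy those whose first entries suit it. Privacy says nothing about the resulting bias. We control it for all possible heavy sets at once, using a likelihood-ratio inequality that survives adaptive reading (Lemma 5).

**Hiding sampling error in the noise.** For constant $\kappa$, our $(\varepsilon,\delta)$-DP algorithm estimates each row's periodogram from $\tilde O(d^{3/4})$ random entries. These estimates are too large for the usual analysis of the Gaussian mechanism. However, each is bilinear in two independent samples, and the Gaussian noise absorbs the two sampling errors one at a time. This works for rows with a well-spread Fourier transform. A sublinear test discards the other rows.

## 2 Related Work

Blocki, Grigorescu, Mukherjee and Zhou [BGMZ23] make sufficiently accurate sublinear approximations of low-sensitivity real-valued functions private. The separation of [BFGM25], which is the closest work to ours, concerns vector outputs. Space lower bounds for private algorithms appear in [DSWZ23, ELM26].

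Eldar, Li, Musco and Musco [ELMM20] study non-private Toeplitz covariance estimation, including trade-offs between the number of rows and the entries read per row. Private spectral density estimation has been studied in the local model [Kro20, BKK25, IR26], with statistical error as the cost. We know of no earlier superlinear-in-$d$ query lower bound for centrally private spectrum estimation.

Our lower bounds build on packing [HT10] and on fingerprinting [BUV18] in its score-function form [KMS22, CWZ23], with the prior used for the van Trees inequality [GL95]. Lemma 5 adapts the method of mixtures [dlPKL04]. Our algorithms use private hypothesis selection [BKSW19] and recursive preconditioning [KLSU19]. Chen, Song, Özgür and Kairouz [CSÖK23] showed that hidden coordinate sampling amplifies privacy for means. Section 6.2 obtains such an effect for a quadratic statistic.

## 3 Preliminaries

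A database is $D=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, and two databases are neighbors if they differ in one row. Query complexity is the worst-case number of entries read. Running times count operations on reals, including sampling, at unit cost. Asymptotics refer to $d\to\infty$ with $\alpha,\varepsilon,C_0$ fixed. *Negligible* means $d^{-\omega(1)}$. The norm $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1 (Differential Privacy [DMNS06]).** Random variables $X,Y$ are *$(\varepsilon,\delta)$-close* if $\Pr[X\in F]\le e^\varepsilon\Pr[Y\in F]+\delta$ for every measurable $F$, and likewise with $X$ and $Y$ exchanged. An algorithm is *$(\varepsilon,\delta)$-DP* if its outputs on any two neighbors are $(\varepsilon,\delta)$-close.

For $\omega\in\mathbb Z_d$, let $f_\omega=d^{-1/2}(e^{2\pi\mathrm i\omega a/d})_{a\in\mathbb Z_d}$ and $\hat x(\omega)=f_\omega^*x$. A vector $\lambda$ is *symmetric* if $\lambda_\omega=\lambda_{-\omega}$ for all $\omega$.

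**Definition 2 (Spectrum Problem $\mathcal P_\kappa$).** The rows are independent draws from $\mathcal N(0,\sum_\omega\lambda_\omega f_\omega f_\omega^*)$ for an unknown symmetric $\lambda\in[1,\kappa]^{\mathbb Z_d}$. An algorithm is *$\alpha$-accurate* if, for every such $\lambda$, with probability at least $2/3$ it outputs a positive vector $\nu$ with
$$\operatorname{dist}(\nu,\lambda):=\Big(\frac1d\sum_\omega\ln^2\frac{\nu_\omega}{\lambda_\omega}\Big)^{1/2}\le\alpha .$$

We use the following consequence of the restricted isometry property of random Fourier submatrices.

**Theorem 2 ([RV06, Theorem 3.4]).** *There is $c_0>0$ such that for every large $d$, some $\Omega_0\subseteq\mathbb Z_d$ of size at most $d/4$ satisfies $\sum_{\omega\in\Omega_0}|\hat x(\omega)|^2\ge\|x\|^2/10$ for all $x\in\mathbb C^d$ with at most $s_0:=c_0d/\ln^4d$ nonzero entries.*

We also use the Donsker–Varadhan inequality. For distributions $q,q_0$ on a finite set and any function $g$,
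$$\mathbb E_q\,g\le\mathrm{KL}(q\|q_0)+\ln\mathbb E_{q_0}e^g.\tag{1}$$

## 4 Masked Spectra and Partially Read Rows

In this section we define the hard instances and bound what the first few queries to a row reveal.

Let $k=\lceil d/5\rceil$. Choose $k$ disjoint pairs $\{\omega_j,-\omega_j\}$, with $\omega_j\ne-\omega_j$, outside $\Omega_0\cup-\Omega_0$. Let $P_j$ be the real rank-two projection onto the span of $f_{\omega_j}$ and $f_{-\omega_j}$. For $\theta\in[1,2]^k$, put
$$\Sigma_\theta=\sum_j\theta_jP_j+\kappa\Big(I-\sum_jP_j\Big).$$
This is an instance of $\mathcal P_\kappa$. Given an output $\nu$, let $\hat\theta_j$ be the point of $[1,2]$ nearest to $\nu_{\omega_j}$. Then $|\hat\theta_j-\theta_j|\le2|\ln(\nu_{\omega_j}/\theta_j)|$, so
$$\|\hat\theta-\theta\|^2\le20k\operatorname{dist}(\nu,\lambda)^2.\tag{2}$$

Fix positive integers $s\le s_0$ and $h$. Consider an algorithm that makes at most $sh$ queries, none of them repeated, to $n\le\mathrm{poly}(d)$ rows. Put
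$$\ell=10\ln(nd)=\Theta(\ln d),\qquad\tau=\frac{200s^2h}{\kappa^2d}.$$
Let $H$ be the set of heavy rows, those with more than $s$ queries, so that $|H|\le h$. Let $S_i$ contain the first $s$ positions read in row $i$, or all positions read if there are fewer.

Let $K_i$ be the inverse of the $S_i\times S_i$ submatrix of $\Sigma_\theta$, padded with zeros to size $d\times d$. From $\Sigma_\theta\succeq I$ and Theorem 2,
$$\|K_i\|\le\min\{1,10/\kappa\}.\tag{3}$$
Set $z_i=K_ix_i$, and define a vector $\psi_i\in\mathbb R^k$ and a positive semidefinite matrix $V_i$ by
$$(\psi_i)_j=\tfrac12\big(z_i^\top P_jz_i-\operatorname{tr}K_iP_j\big),\qquad(V_i)_{jj'}=(P_jz_i)^\top K_i(P_{j'}z_i).$$
The vector $\psi_i$ is the *score* of the entries in $S_i$, the gradient in $\theta$ of their Gaussian log-density. For $J\subseteq[n]$, write $M_J=\sum_{i\in J}\psi_i$ and $V_J=\sum_{i\in J}V_i$.

For the rest of the section, fix $\theta$ and the algorithm's coins. Each query is then determined by the earlier answers, which gives the following fact.

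> $(*)$ Given a partial transcript, the rows are independent, and each has the law $\mathcal N(0,\Sigma_\theta)$ conditioned on its revealed entries.

For a nondegenerate Gaussian law $R$ on $\mathbb R^d$, consider the ratio of the marginal densities of $R$ and $\mathcal N(0,\Sigma_\theta)$ on the coordinates $S_i$, evaluated at $x_i$. Let $\mathcal L_J(R)$ be the product of these ratios over $i\in J$.

**Lemma 1.** *For fixed $J$ and $R$, we have $\mathbb E\,\mathcal L_J(R)=1$. If $F$ is a transcript event on which no row of $J$ is heavy, then $\mathbb E[\mathcal L_J(R)\mathbf 1_F]$ is the probability of $F$ when the rows in $J$ are drawn from $R$ instead.*

*Proof.* Consider an oracle that answers the first $s$ queries to each row in $J$ from the conditional laws of $R$. It answers all other queries from the conditional laws of $\mathcal N(0,\Sigma_\theta)$. By $(*)$ and the chain rule, its transcript has density $\mathcal L_J(R)$ with respect to the true transcript. On $F$, it answers every query to $J$ according to $R$. ∎

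For $u\in[-\frac12,\frac12]^k$, let $U=\sum_ju_jP_j$ and write $\mathcal L_J(u)=\mathcal L_J(\mathcal N(0,\Sigma_\theta+U))$.

**Lemma 2.** *For every fixed $J\subseteq[n]$:*

1. *$\ln\mathcal L_J(u)\ge u\cdot M_J-u^\top V_Ju$ for all $u\in[-\frac12,\frac12]^k$.*
2. *$\mathbb E\operatorname{tr}V_{[n]}\le\tau$.*
3. *$\mathbb E\|M_J\|^2\le2\,\mathbb E\operatorname{tr}V_J$.*
4. *With probability at least $1-4nke^{-\ell}$, all $i$ satisfy $\|V_i\|\le4\ell$.*

*Proof.* (1) For one row, put $A=K_i^{1/2}UK_i^{1/2}$ and $g=K_i^{1/2}x_i$. Since $-\Sigma_\theta/2\preceq U\preceq\Sigma_\theta/2$, we have $\|A\|\le1/2$. The logarithm of this row's density ratio is
$$-\tfrac12\ln\det(I+A)+\tfrac12g^\top\big(I-(I+A)^{-1}\big)g.$$
For $a\ge-1/2$ we have $\ln(1+a)\le a$ and $a/(1+a)\ge a-2a^2$. The expression is therefore at least
$$\tfrac12(g^\top Ag-\operatorname{tr}A)-\|Ag\|^2=u\cdot\psi_i-u^\top V_iu.$$

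(2) The entries of $f_\omega$ have modulus $d^{-1/2}$, so (3) gives $\operatorname{tr}K_iP_j\le20s/(\kappa d)$. Hence
$$\operatorname{tr}V_i\le\sum_j\|P_jz_i\|^2\operatorname{tr}K_iP_j\le\frac{20s}{\kappa d}\|z_i\|^2\le\frac{200s}{\kappa^2d}\,x_i^\top K_ix_i.$$
The quantity $x_i^\top K_ix_i$ is the sum of the squares of the entries in $S_i$, each standardized by its conditional mean and variance given the earlier ones. By $(*)$, each square has conditional expectation $1$ when its query is made. Thus $\mathbb E\sum_ix_i^\top K_ix_i=\mathbb E\sum_i|S_i|\le sh$.

(3) Let $X=(M_J)_j$ and $Y=(V_J)_{jj}$. Apply Lemma 1 and Item 1 to $\pm t$ times the $j$-th unit vector. This gives $\mathbb E[\cosh(tX)e^{-t^2Y}]\le1$, so
$$\mathbb E\big[\tfrac12t^2X^2e^{-t^2Y}\big]\le\mathbb E\big[1-e^{-t^2Y}\big]\le t^2\,\mathbb EY.$$
Divide by $t^2$, let $t\to0$, and sum over $j$.

(4) Let $b$ be a real unit vector. Lemma 1 with $R=\mathcal N(tb,\Sigma_\theta)$ gives $\mathbb E\exp(t\,b\cdot z_i-t^2b^\top K_ib/2)=1$. By (3), $\mathbb Ee^{t\,b\cdot z_i}\le e^{t^2/2}$, so $\Pr[(b\cdot z_i)^2>2\ell]\le2e^{-\ell}$. Apply this to an orthonormal basis of the range of each $P_j$. With the stated probability, $\|P_jz_i\|^2\le4\ell$ for all $i,j$. In that case $u^\top V_iu\le\sum_ju_j^2\|P_jz_i\|^2\le4\ell\|u\|^2$ for all $u$. ∎

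## 5 Lower Bound

Throughout this section, $\alpha=10^{-3}$, $\kappa\ge2$ and $n\le d^{C_0}$. We start with pure DP, where a union bound over the heavy set is affordable.

### 5.1 Warm Up: Pure Differential Privacy

**Theorem 3.** *Every $\alpha$-accurate $(\varepsilon,0)$-DP algorithm for $\mathcal P_\kappa$ makes $\Omega(\min\{\kappa d^{3/2}/\ln d,\ d^2/\ln^5d\})$ queries.*

We move the data from $\theta$ to a random $\theta+u$. Light rows can be moved because they reveal little, and heavy rows because the algorithm is private.

*Proof.* Let $s=\lfloor\min\{s_0,\kappa\sqrt d\}\rfloor$ and $h=\lfloor k/\ell\rfloor$, and suppose that $sh$ queries suffice. Then $\tau\le200h=o(k)$.

Fix $\theta$, and let $G_\theta$ be the event $\|\hat\theta-\theta\|\le\alpha\sqrt{20k}$. By (2), Lemma 2(2) and Markov's inequality, the event $F=G_\theta\cap\{\operatorname{tr}V_{[n]}\le k\}$ has probability at least $1/2$.

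Fix a set $H_0$ of at most $h$ rows, and let $J=[n]\setminus H_0$. Draw $u$ uniformly from $[-\frac12,\frac12]^k$. On $F$, Lemma 2(1) and Jensen's inequality give
$$\mathbb E_u\mathcal L_J(u)\ge e^{-\operatorname{tr}V_J/12}\ge e^{-k/12}.$$
Consequently
$$\Pr\nolimits_\theta[F,\ H=H_0]\le e^{k/12}\,\mathbb E_u\mathbb E_\theta\big[\mathcal L_J(u)\mathbf 1\{G_\theta,\ H=H_0\}\big]\le e^{k/12+\varepsilon h}\,\mathbb E_u\Pr\nolimits_{\theta+u}[G_\theta].$$
Here the subscripts $\theta$ and $\theta+u$ indicate the law of the rows. The last step uses Lemma 1 to move the rows in $J$, and then group privacy to move those in $H_0$. No accuracy is assumed at $\theta+u$.

Now average over a uniform $\theta\in[1,2]^k$. The pair $(\theta,\theta+u)$ has density at most $1$, and $\theta+u$ lies in a cube of volume $2^k$. For each output, $G_\theta$ confines $\theta$ to a ball of radius $\alpha\sqrt{20k}$, whose volume is at most $(\alpha\sqrt{40\pi e})^k$. The average of $\Pr_{\theta+u}[G_\theta]$ is therefore at most $(37\alpha)^k\le e^{-3k}$.

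There are at most $(n+1)^h\le e^k$ choices of $H_0$. Summing over them gives $1/2\le e^{k+k/12+o(k)-3k}$, a contradiction. ∎

### 5.2 Approximate Differential Privacy

**Theorem 4.** *There is an absolute constant $c>0$ such that for $\delta\le c/n$, every $\alpha$-accurate $(\varepsilon,\delta)$-DP algorithm for $\mathcal P_\kappa$ makes $\Omega(\min\{\kappa d^{5/4}/\ln d,\ d^{3/2}/\ln^5d\})$ queries.*

Write $v=\hat\theta-\theta\in[-1,1]^k$. Accuracy forces $v$ to correlate with the score of the whole database, and we will show that too few queries cannot produce this correlation. We first reduce the failure probability.

**Lemma 3.** *Multiplying the numbers of rows and queries by an absolute constant, we may assume that $\mathbb E\|v\|^2\le4\cdot10^{-4}k$ for every $\theta$, with the same $\varepsilon$ and $\delta$.*

*Proof.* Run the algorithm on a constant number of disjoint blocks of $n$ rows. Return an output within distance $2\alpha$ of a strict majority of the outputs, or the first output if there is none. Each row is used once, so privacy is preserved. With probability at least $1-10^{-4}$, a strict majority of the outputs are within $\alpha$ of $\lambda$, and then the returned one is within $3\alpha$. By (2), $\mathbb E\|v\|^2\le(180\alpha^2+10^{-4})k$. ∎

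In the rest of the proof, $n$ is the enlarged number of rows. We choose $c$ so that $n\delta\le1/10$.

Let $\Psi_i$ be the score of the entire row $i$. Its coordinates are $(W_{ij}-1)/\theta_j$, where the $W_{ij}=\|P_jx_i\|^2/(2\theta_j)$ are independent exponential variables of mean $1$. Privacy limits the contribution of the heavy rows.

**Lemma 4.** *For every $\theta$, we have $\mathbb E\sum_{i\in H}v\cdot\Psi_i\le2h\sqrt{k\ell}+0.3k+o(k)$.*

*Proof.* For $|t|\le1/2$ we have $\mathbb Ee^{t(W_{ij}-1)}\le e^{t^2}$. A Chernoff bound with $t=\sqrt{\ell/k}$ shows that $\Pr[v'\cdot\Psi_i>2\sqrt{k\ell}]\le e^{-\ell}$ whenever $v'\in[-1,1]^k$ is independent of $x_i$.

Take $v'$ to be the algorithm's error when row $i$ is replaced by an independent copy. Apply DP to each fixed pair of databases and average. The event $F_i=\{v\cdot\Psi_i>2\sqrt{k\ell}\}$ then has probability at most $e^{\varepsilon-\ell}+\delta$.

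Since $v\cdot\Psi_i\le k+\sum_jW_{ij}$,
$$\mathbf 1\{i\in H\}\,v\cdot\Psi_i\le2\sqrt{k\ell}\,\mathbf 1\{i\in H\}+3k\,\mathbf 1_{F_i}+\Big(\sum_jW_{ij}-2k\Big)_+.$$
The inequality $y_+\le e^{y/2}$ bounds the expectation of the last term by $(2/e)^k$. Summing over $i$ proves the claim. ∎

The next lemma bounds the bias from choosing $H$ adaptively. It does not use privacy.

**Lemma 5.** *If $\tau\le k$, then for every $\theta$,*
$$\mathbb E|v\cdot M_H|\le k/50+100\tau+800h^2\ell^2+1.$$

*Proof.* Let $\beta=(4\ell h)^{-1/2}\le1/2$, and let $q_0$ be uniform on $\{\pm\beta\}^k$. For each fixed $J$, Lemmas 1 and 2(1) show that
$$X_J=\mathbb E_{u\sim q_0}\exp(u\cdot M_J-u^\top V_Ju)$$
has expectation at most $1$. There are at most $e^{h\ell}$ sets of size at most $h$. Except with probability $e^{-\ell}$, all of them satisfy $X_J\le e^{2h\ell}$. Together with Lemma 2(4), this shows that outside an event of probability $5nke^{-\ell}$,
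$$\ln X_H\le2h\ell\qquad\text{and}\qquad\|V_H\|\le\beta^{-2}.$$

Fix an outcome where both bounds hold. Put $b=\pm\beta v/100$, with the sign that makes $b\cdot M_H\ge0$. Let $q$ be the product distribution on $\{\pm\beta\}^k$ with mean $\beta b$. Then $\mathrm{KL}(q\|q_0)\le\|b\|^2$, and
$$\mathbb E_q\,u^\top V_Hu\le\beta^2b^\top V_Hb+\beta^2\operatorname{tr}V_H\le\|b\|^2+\beta^2\operatorname{tr}V_H.$$
Since $\|b\|^2\le\beta^2k/10^4$, inequality (1) yields
$$\frac{\beta^2}{100}|v\cdot M_H|\le\frac{2\beta^2k}{10^4}+\beta^2\operatorname{tr}V_H+2h\ell.$$
Thus $|v\cdot M_H|\le k/50+100\operatorname{tr}V_{[n]}+800h^2\ell^2$. Lemma 2(2) bounds the expected trace.

For the exceptional event, Lemma 2(2) and 2(3) give
$$\mathbb E(v\cdot M_H)^2\le kn\sum_i\mathbb E\|\psi_i\|^2\le2k^2n.$$
By Cauchy–Schwarz, this event contributes at most $(10n^2k^3e^{-\ell})^{1/2}\le1$. ∎

*Proof of Theorem 4.* Let $s=\lfloor\min\{s_0,\kappa d^{3/4}\}\rfloor$ and $h=\lfloor\sqrt d/(1000\ell)\rfloor$. Suppose that the algorithm of Lemma 3 makes at most $sh$ queries. Then
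$$\tau\le200\sqrt d\,h=o(k),\qquad h\sqrt{k\ell}=o(k),\qquad800h^2\ell^2\le0.004k.$$

Draw $\theta$ from the density $w(\theta)=\prod_j2\sin^2(\pi\theta_j)$ on $[1,2]^k$. It vanishes on the boundary and satisfies $\mathbb E\|\nabla\ln w\|^2=4\pi^2k$. Let $p_\theta(D)$ be the density of the database. For fixed $D$ and coins, integration by parts gives
$$\int(\hat\theta_j-\theta_j)\,\partial_j\big(w(\theta)p_\theta(D)\big)\,d\theta=\int w(\theta)p_\theta(D)\,d\theta.$$
Integrating over $D$ and the coins, and summing over $j$, we obtain
$$k=\mathbb E[v\cdot\nabla\ln w]+\mathbb E\sum_iv\cdot\Psi_i.$$

The conditional expectation of a score, given some coordinates, is the score of those coordinates. Condition on $\theta$, the coins and the transcript, which together determine $v$ and $H$. By $(*)$, we may then replace $\Psi_i$ by $\psi_i$ for every light row. Hence
$$k=\mathbb E[v\cdot\nabla\ln w]+\mathbb E\sum_{i\in H}v\cdot\Psi_i+\mathbb E[v\cdot M_{[n]}]-\mathbb E[v\cdot M_H].$$
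We bound the four terms in order.

- The first is at most $0.02\cdot2\pi k<0.13k$, by Lemma 3 and Cauchy–Schwarz.
- The second is at most $0.3k+o(k)$, by Lemma 4.
- The third is at most $\sqrt{2k\tau}=o(k)$, by Lemma 2(2) and 2(3).
- The fourth has absolute value at most $0.024k+o(k)$, by Lemma 5.

Their sum is less than $k$, a contradiction. So the original algorithm makes $\Omega(sh)$ queries. ∎

For any positive semidefinite Toeplitz $T$, reading $O(d\log^2d)$ entries of samples from $\mathcal N(0,T)$ suffices to find $\tilde T$ with $\|\tilde T-T\|\le10^{-4}\|T\|$ with probability $2/3$ [ELMM20, Theorem 2.4].

**Corollary 5.** *For constant $\varepsilon$ and $n\le d^{C_0}$, this task requires $\Omega(d^{5/4}/\ln d)$ queries under $(\varepsilon,c/n)$-DP and $\Omega(d^{3/2}/\ln d)$ queries under $(\varepsilon,0)$-DP.*

*Proof.* Circulant matrices are Toeplitz, and $\nu_\omega=\max\{1,\operatorname{Re}f_\omega^*\tilde Tf_\omega\}$ is an $\alpha$-accurate answer to $\mathcal P_2$. ∎

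## 6 Matching Upper Bounds

Here $\alpha,\varepsilon>0$ are arbitrary constants, $2\le\kappa\le d^{C_0}$, and $L=\lceil\ln^2d\rceil$.

The non-private algorithm is classical. It averages the periodograms $|\hat x_i(\omega)|^2$ of $r$ rows. Each ratio $\nu_\omega/\lambda_\omega$ is distributed as $\chi^2_j/j$ with $j\in\{r,2r\}$, so $\mathbb E\operatorname{dist}(\nu,\lambda)^2=O(1/r)$. A constant $r$ and the fast Fourier transform give Item 1 of Theorem 1.

Both private algorithms use *$p$-samples*. A $p$-sample $x'$ of a row $x$ has independent coordinates, with $x'_a=x_a/p$ with probability $p$ and $x'_a=0$ otherwise. All sampled positions are drawn in advance. If their total number exceeds twice its expectation, we return a fixed answer. This event is independent of the data and has negligible probability. It affects none of our guarantees, so we ignore it below.

For a symmetric $\Lambda\in[1,\kappa]^{\mathbb Z_d}$, define the symmetric bilinear map $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ by
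$$\Phi(x,y)_\omega=\operatorname{Re}\big(\hat x(\omega)\overline{\hat y(\omega)}\big)/\Lambda_\omega.$$
For $u\in\mathbb R^d$ we have $u\cdot\Phi(x,y)=x^\top Uy$, where $U$ is now the real symmetric circulant matrix with eigenvalues $(u_\omega+u_{-\omega})/(2\Lambda_\omega)$. If $x'=x+\xi'$ and $x''=x+\xi''$ are independent $p$-samples, then
$$u\cdot\Phi(x',x'')=x^\top Ux+\xi'^\top Ux+x^\top U\xi''+\xi'^\top U\xi''.\tag{4}$$
Given $x$, the last three terms have mean zero and are uncorrelated.

### 6.1 Pure Differential Privacy

**Theorem 6.** *For $n\ge d\ln^5d$, there is an $\alpha$-accurate $(\varepsilon,0)$-DP algorithm for $\mathcal P_\kappa$ that makes $\tilde O(\min\{\kappa d^{3/2},d^2\})$ non-adaptive queries.*

*Proof.* Take $\Lambda\equiv1$, $p=\min\{1,\kappa L^2/\sqrt d\}$ and $r=dL^2$. For each of $r$ rows, compute $Y=\Phi(x',x'')$. This takes $O(rpd)$ queries, as claimed, and $\mathbb EY=\lambda$.

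Put $\zeta=\kappa(1/p-1)\le\sqrt d/L^2$. Centered jointly Gaussian variables satisfy $\mathbb E[g^2g'^2]\le3\,\mathbb Eg^2\,\mathbb Eg'^2$, and $\mathbb Ex_a^2\le\kappa$. For symmetric $u$, (4) therefore gives
$$\operatorname{Var}(u\cdot Y)\le\sum_\omega u_\omega^2(2\lambda_\omega^2+6\zeta\lambda_\omega+3\zeta^2)\le3\sum_\omega u_\omega^2(\lambda_\omega+\zeta)^2.\tag{5}$$

Let $\mathcal G$ consist of the symmetric vectors in $[1,\kappa]^{\mathbb Z_d}$ whose entries are powers of $1+L^{-2}$. Then $\ln|\mathcal G|\le dL$. Call $\nu,\nu'\in\mathcal G$ *far* if $\operatorname{dist}(\nu,\nu')\ge\alpha/2$. For a far pair, set
$$u_\omega=\frac{\operatorname{sign}(\nu'_\omega-\nu_\omega)}{\max\{\nu_\omega,\nu'_\omega\}},$$
and say that a row *prefers* $\nu'$ to $\nu$ if $u\cdot Y>u\cdot(\nu+\nu')/2$. The loss of $\nu$ is the largest number of rows that prefer a single far $\nu'$ to it, or $0$ if no $\nu'$ is far. Changing one row changes each loss by at most $1$. We output $\nu$ with probability proportional to $\exp(-\varepsilon\,\mathrm{loss}(\nu)/2)$, which is $(\varepsilon,0)$-DP [MT07].

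For accuracy, round $\lambda$ down to $\nu^*\in\mathcal G$, and consider a far pair $(\nu,\nu^*)$. With $t_\omega=|\ln(\nu_\omega/\nu_\omega^*)|\le\ln\kappa$,
$$u\cdot(\nu^*-\nu)=\sum_\omega(1-e^{-t_\omega})\ge\sum_\omega\frac{t_\omega^2}{(1+\ln\kappa)^2}=\Omega(d/L).$$
On the other hand, $|u\cdot(\lambda-\nu^*)|\le d/L^2$, and (5) is $O(d^2/L^4)$. By Chebyshev's inequality, each row prefers $\nu^*$ with probability at least $0.9$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ at least $0.8r$ rows prefer $\nu^*$ in every such pair. Then $\nu^*$ has loss at most $0.2r$, and every $\nu$ far from it has loss at least $0.8r$. A far vector is output with probability at most $|\mathcal G|e^{-0.3\varepsilon r}=o(1)$. Every other vector is within $\alpha/2+L^{-2}\le\alpha$ of $\lambda$. ∎

### 6.2 Approximate Differential Privacy

**Theorem 7.** *For $n\ge\sqrt d\ln^{12}d$ and $\delta\ge d^{-C_0}$, there is an $(\varepsilon,\delta)$-DP algorithm for $\mathcal P_\kappa$ that makes $\tilde O(\min\{\kappa d^{5/4},d^{3/2}\})$ non-adaptive queries and runs in time $\tilde O(d^{3/2})$. Except with negligible probability, it estimates every $\lambda_\omega$ within a factor $1+o(1)$.*

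Set
$$B=d^{1/4},\quad p=\min\{1,\kappa/B\},\quad\sigma=\sqrt d\,L^4,\quad r=\lceil\sqrt d\,L^5\rceil,\quad\eta=L^{-1/4}.$$
Every entry is clipped to $[-\sqrt{\kappa L},\sqrt{\kappa L}]$ when it is read. Define $N(x)=\max_\omega|\hat x(\omega)|/\Lambda_\omega$, so that $\|\Phi(x,y)\|\le N(x)\|y\|$.

**Algorithm 1 (Test of a row $x$).**

1. Draw a $p$-sample $x'$, and reject if $N(x')>2\sqrt BL$.
2. Compute $L$ independent values of $T=\Phi(x^1,x^2)\cdot\Phi(x^3,x^4)$, each from four fresh $p$-samples.
3. Accept if their median is at most $2dL^4$, and otherwise reject.

**Algorithm 2 (Estimator).** Start with $\Lambda\equiv\kappa$. Run the following round $\lceil\log_2\kappa\rceil+1$ times, and output $\Lambda$.

1. Take $r$ unused rows and test each of them.
2. Using fresh $p$-samples and $Z\sim\mathcal N(0,\sigma^2I)$, compute
$$y=\frac1r\Big(Z+\sum_{i\text{ accepted}}\Phi(x_i',x_i'')\Big).$$
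3. Replace each $\Lambda_\omega$ by $\max\{1,\ \Lambda_\omega\min\{1,\,y_\omega+\eta,\,y_{-\omega}+\eta\}\}$.

On every input, $\Lambda$ stays symmetric with entries in $[1,\kappa]$. For any clipped row, the sampling error $\xi=x'-x$ has independent mean-zero coordinates with
$$\mathbb E\xi_a^2\le BL,\qquad|\xi_a|\le B\sqrt L.\tag{6}$$
This includes the case $p=1$, where $\xi=0$. Bernstein's inequality, applied to the real and imaginary parts of each $\hat\xi(\omega)$, shows that except with negligible probability
$$N(\xi)\le\sqrt BL.\tag{7}$$

Call a clipped row *tame* if $N(x)\le3\sqrt BL$ and $\|\Phi(x,x)\|\le2\sqrt dL^2$.

**Lemma 6.** *Except with negligible probability, the test rejects a given clipped row that is not tame, and accepts one with $|\hat x(\omega)|^2\le L\Lambda_\omega$ for all $\omega$.*

*Proof.* By (7), Step 1 rejects if $N(x)>3\sqrt BL$, and it does not reject a row of the second kind. So assume $N(x)\le3\sqrt BL$, and put $\mu=\Phi(x,x)$.

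For a unit vector $u$, the matrix in (4) satisfies $\|U\|_F\le1$ and $\|Ux\|\le N(x)$. By (4) and (6), the covariance matrix $\Gamma$ of $\Phi(x^1,x^2)$ has
$$\|\Gamma\|\le2BL\,N(x)^2+B^2L^2\le19\sqrt dL^3.$$
Thus $\mathbb ET=\|\mu\|^2$ and
$$\operatorname{Var}T=2\mu^\top\Gamma\mu+\operatorname{tr}\Gamma^2=o\big((\|\mu\|^2+dL^4)^2\big).$$
By Chebyshev's inequality and a Chernoff bound, the median is within $(\|\mu\|^2+dL^4)/4$ of $\|\mu\|^2$, except with negligible probability. The test then rejects if $\|\mu\|^2>4dL^4$. It accepts a row of the second kind, since such a row has $\|\mu\|^2\le dL^2$. ∎

The next lemma shows that Gaussian noise hides a centered perturbation, even one whose norm is too large for the usual Gaussian mechanism.

**Lemma 7.** *Let $\xi$ have independent mean-zero coordinates satisfying (6), and let $Z\sim\mathcal N(0,\sigma^2I)$ be independent of $\xi$. For every real $d\times d$ matrix $W$ with $\|W\|\le4\sqrt BL$, the variables $W\xi+Z$ and $Z$ are $(1/L,O(e^{-L}))$-close.*

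*Proof.* Let $\gamma=4\sqrt BL/\sigma$ and $\zeta=\gamma\xi$. By (6), $|\zeta_a|\le L^{-2}$ and $\mathbb E\zeta_a^2\le L^{-2}d^{-1/2}$. Since $\|W\|/\gamma\le\sigma$, we can write $Z=\gamma^{-1}WG+Z'$ with $G\sim\mathcal N(0,I)$ and an independent Gaussian $Z'$. By post-processing, it suffices to compare $\zeta+G$ with $G$.

Their density ratio is $\rho(g)=\prod_a\rho_a(g_a)$, where $\rho_a(g)=\mathbb E\exp(\zeta_ag-\zeta_a^2/2)$. Jensen's inequality and the bound on $|\zeta_a|$ give $|\ln\rho_a(g)|\le L^{-2}(|g|+1)$. Taylor's theorem in $\zeta_a$, whose mean is zero, gives
$$|\rho_a(g)-1|\le L^{-2}d^{-1/2}(|g|+2)^2e^{|g|}.$$
For $|t|\le L^2+1$, a second application of Taylor's theorem yields
$$\rho_a^t\le1+t(\rho_a-1)+(|t|+1)^2(\rho_a-1)^2e^{(|t|+2)|\ln\rho_a|}.$$
The last factor is at most $e^{2(|g|+1)}$, and $\mathbb E\rho_a(G_a)=1$. Hence $\mathbb E\rho_a(G_a)^t\le1+O(1/d)$, and so $\mathbb E\rho(G)^t=O(1)$. By Markov's inequality,
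$$\Pr[\ln\rho(\zeta+G)>1/L]\le e^{-L}\,\mathbb E\rho(G)^{L^2+1}=O(e^{-L}),$$
$$\Pr[\ln\rho(G)<-1/L]\le e^{-L}\,\mathbb E\rho(G)^{-L^2}=O(e^{-L}).$$
These bounds give the two directions of closeness. ∎

*Proof of Theorem 7.* The algorithm uses $O(r\log\kappa)=O(\sqrt d\ln^{11}d)$ rows. For each it draws $O(L)$ samples and computes their Fourier transforms. This gives the query and time bounds.

*Privacy.* Fix $\Lambda$ and a tame row $x$. Consider the sequence
$$\Phi(x',x'')+Z,\qquad\Phi(x',x)+Z,\qquad\Phi(x,x)+Z,\qquad Z.$$
Consecutive terms are $(1/L,\text{negligible})$-close, for the following reasons.

- For the first pair, (7) gives $N(x')\le4\sqrt BL$ except with negligible probability. Condition on such an $x'$, and apply Lemma 7 with $W=\Phi(x',\cdot)$.
- For the second pair, apply Lemma 7 with $W=\Phi(\cdot,x)$.
- For the third pair, the privacy loss in either direction has law $\mathcal N(\Delta^2/2,\Delta^2)$, where $\Delta=\|\Phi(x,x)\|/\sigma\le2/L^2$. It exceeds $1/L$ with probability $e^{-\Omega(L^2)}$.

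The test is independent of $x'$ and $x''$ given $x$, and a rejected row contributes zero. By Lemma 6, a row that is not tame contributes zero except with negligible probability. So for *every* row, its contribution plus $Z$ is $(3/L,\text{negligible})$-close to $Z$. Each round is therefore $(6/L,\text{negligible})$-DP.

A row takes part in only one round. Earlier rounds do not depend on it, and later rounds are post-processing. Hence the algorithm is $(\varepsilon,\delta)$-DP for large $d$.

*Accuracy.* Suppose that $\lambda\le\Lambda$ coordinatewise at the start of a round. Each claim below fails with negligible probability. By Gaussian tail bounds, clipping changes no entry, and $|\hat x_i(\omega)|^2\le L\lambda_\omega$ for all $i,\omega$. By Lemma 6, all rows are accepted. Thus
$$ry=\sum_i\Phi(x_i,x_i)+\sum_i\Phi(\xi_i',x_i)+\sum_i\Phi(x_i',\xi_i'')+Z.$$
Fix a coordinate $\omega$. The first sum is within $\eta r/4$ of $r\lambda_\omega/\Lambda_\omega$ by chi-squared concentration. Also $|Z_\omega|\le\eta r/4$, because $\sigma\le r/L$.

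For the third sum, condition on all $x_i$ and $x_i'$. By (7), $N(x_i')\le2\sqrt BL$. The sum is then a linear combination of the independent coordinates of the $\xi_i''$, with coefficients of magnitude at most $2\sqrt BL/\sqrt d$. By (6), each summand has magnitude at most $1$, and the total variance is at most $4rB^2L^3\le4r^2/L^2$. Bernstein's inequality bounds the magnitude of the sum by $\eta r/4$. The second sum is handled in the same way, conditioning only on the $x_i$.

It follows that $|y_\omega-\lambda_\omega/\Lambda_\omega|\le\eta$ for all $\omega$. The updated vector $\Lambda'$ therefore satisfies $\lambda\le\Lambda'\le\lambda+2\eta\Lambda$. After $\lceil\log_2\kappa\rceil+1$ rounds, $1\le\Lambda_\omega/\lambda_\omega\le(1-2\eta)^{-1}+2\eta=1+o(1)$. ∎

*Proof of Theorem 1.* Item 1 was shown at the start of this section. Item 2 combines Theorems 4 and 7. Item 3 combines Theorems 3 and 6. ∎

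**Remark (The powers $3/2$ and $2$ are maximal).** This is a consequence of subsample-and-aggregate [NRS07]. Suppose that a parameter in $[0,R]^k$ can be estimated from independent, identically distributed rows with root-mean-square error $\alpha\le R$, with probability $2/3$, in time $t$. Writing the output forces $t\ge k$.

Given enough rows, compute $K$ estimates on disjoint blocks. Boost each as in Lemma 3 to error $3\alpha$ and failure probability $1/(10K)$. Clip them to $[0,R]^k$ and average. The average has $\ell_2$-sensitivity $R\sqrt k/K$ and $\ell_1$-sensitivity $Rk/K$. For $\varepsilon<1$, Gaussian noise gives $(\varepsilon,\delta)$-DP and error $4\alpha$ with $K=O(R\sqrt{k\ln(2/\delta)}/(\alpha\varepsilon))$. Laplace noise gives pure DP and the same error with $K=O(Rk/(\alpha\varepsilon))$.

When $R/(\alpha\varepsilon)$ and $\ln(1/\delta)$ are polylogarithmic, the running times are $\tilde O(t^{3/2})$ and $\tilde O(t^2)$. The problem $\mathcal P_{\sqrt d}$ has $t=\tilde O(d)$ and attains both bounds.
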